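\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\st}{\mathit{s.t.}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Constraints that guarantee GNEs]
{Quasi-linear constraints that guarantee generalized Nash equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which quasi-linear constraints guarantee a generalized Nash equilibrium for all convex objectives. The theorems of Debreu and Rosen give sufficient conditions. We give a necessary and sufficient one, for generic constraints and for all constraints that satisfy Slater's condition at the feasible points, when the feasible set is compact and each player's opponents control at least three variables. The condition is that the barrier map of the constraints is proper and has nonzero degree on some component of the strictly feasible set. When it fails, we construct strongly convex polynomial objectives with no equilibrium. For generic constraints, the degree is a signed count over the branches given by partial Lagrange multiplier expressions. Already for two players with linear constraints, it is \#P-hard to compute. With shared equality constraints, the question becomes undecidable in a fixed dimension.
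\end{abstract}

\maketitle

\section{Introduction}

In a generalized Nash equilibrium problem (GNEP), both the cost and the feasible set of a player depend on the decisions of the others. Let there be $N\ge2$ players. Player $i$ chooses $x_i\in\re^{n_i}$. We write $x=(x_1,\ldots,x_N)=(x_i,x_{-i})\in\re^n$, where $n=n_1+\cdots+n_N$. Player $i$ solves
\begin{equation}\label{eq:GNEP}
\mbox{F}_i(x_{-i}):\ \left\{\begin{array}{cl}
\min\limits_{x_i\in\re^{n_i}} & f_i(x_i,x_{-i})\\
\st & g_i(x)\coloneqq A_ix_i-b_i(x_{-i})\ge0 .
\end{array}\right.
\end{equation}
Here $A_i$ is a constant matrix with rows $a_{i,1}^T,\ldots,a_{i,m_i}^T$, and $b_i$ is a vector of polynomials. As in \cite{CNTZ}, such constraints are called \emph{quasi-linear}. Denote
\[
X_i(x_{-i})\coloneqq\{x_i: g_i(x)\ge0\},\qquad
X\coloneqq\{x: g_i(x)\ge0\ \mbox{for all } i\}.
\]
A point $x\in X$ is a \emph{generalized Nash equilibrium} (GNE) if every $x_i$ solves $\mbox{F}_i(x_{-i})$. We always assume that $X$ is compact and that the objectives are continuously differentiable. The GNEP is \emph{convex} if each $f_i$ is convex in $x_i$.

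A convex GNEP can fail to have a GNE even when $X$ is nonempty. Choi, Nie, Tang and Zhong \cite{CNTZ} gave an algorithm that lists all GNEs, or detects that there are none, for given polynomial objectives with finitely many KKT points. It splits the KKT set into branches by \emph{partial Lagrange multiplier expressions} (pLMEs). In many models, the constraints are the known rules of the game, while the objectives are private. We call the constraints \emph{universal} if every convex GNEP with these constraints has a GNE. This paper asks which constraints are universal.

The classical existence theorems are sufficient conditions for universality. Debreu \cite{Debreu} requires that $X_i(x_{-i})$ be nonempty for all strategies of the opponents in given compact strategy sets. Rosen \cite{Rosen} requires that all players share one convex constraint set. Many GNEPs meet neither requirement. Jordan and Kamgarpour \cite{JK} treat shared constraints that are concave in each player's variable separately. Blagojevi\'c and Sch\"utte \cite{BS} obtain existence from topological coincidence theory. T\'obi\'as \cite{Tobias} shows by an example that lower semicontinuity of the feasible sets cannot simply be dropped. Degree theory is a standard source of sufficient conditions for variational inequalities \cite{FP}. For a survey, see \cite{FK}. We know of no earlier necessary and sufficient condition for coupled constraints that the players do not share.

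\subsection*{Contributions}
Let $\Omega\coloneqq\{x: g_i(x)>0\mbox{ for all }i\}$. Its finitely many connected components are called \emph{chambers}. On $\Omega$, consider the \emph{barrier map} $V=(V_1,\ldots,V_N)$ with
\begin{equation}\label{eq:V}
V_i(x)\coloneqq-\sum_{j=1}^{m_i}\frac{a_{i,j}}{g_{i,j}(x)} .
\end{equation}
A point of $X\setminus\Omega$ is \emph{locked} if no player has a feasible move that makes one of its active constraints slack. A chamber $U$ is \emph{sealed} if its closure contains no locked point. In that case $V:U\to\re^n$ is proper, and we denote its degree by $\deg U$. Our criterion is
\begin{equation}\label{eq:crit}
\boxed{\ \mbox{universal}\iff\mbox{some chamber $U$ is sealed and has $\deg U\ne0$.}\ }
\end{equation}
The implication from right to left is a short degree argument. The work lies in the converse, where only the objectives may be chosen. Our main results are:

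\begin{itemize}
\item We prove \eqref{eq:crit} for regular constraints when $n-n_i\ge3$ for all $i$ (Theorem~\ref{tm:main}). Generic constraints are regular. So are all constraints without locked points, whether they are shared or not. The dimension condition always holds for four or more players, and it cannot be dropped.

\item We realize prescribed numbers of GNEs by strongly convex polynomial objectives (Theorem~\ref{tm:real}). A sealed chamber can be given $|\deg U|+2k$ GNEs for any $k\ge0$. Any other chamber can be given any number, including zero.

\item We express $\deg U$ as a signed count over the pLME branches of one game with linear objectives (Theorem~\ref{tm:formula}).

\item For linear constraints, we characterize stable universality with no genericity assumption (Corollary~\ref{cor:stable}). We show that the degree is \#P-hard to compute (Theorem~\ref{tm:hard}). We also show that universality is undecidable when shared equalities are allowed (Theorem~\ref{tm:undec}). So no computable criterion covers all constraints.
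\end{itemize}

Removing solutions of total index zero is an old idea in fixed point theory \cite{ONeill}, and our cancellation along segments is modeled on the Whitney trick \cite{Whitney}. Games pose a further difficulty, since a player's response cannot depend on its own strategy. For perturbations of finite games, Govindan and Wilson \cite{GW} and Govindan, Laraki and Pahl \cite{GLP} overcome it by adding duplicate strategies, so that one player can copy another. We use a local form of this copying, within the given variables. We must also handle feasible sets that become empty.

Section~\ref{sc:pre} collects the background. Section~\ref{sc:deg} introduces the degree of the constraints. Section~\ref{sc:nec} proves the criterion. Section~\ref{sc:lin} treats linear constraints and complexity. Section~\ref{sc:ex} gives examples, and Section~\ref{sc:con} discusses what remains open.

\section{Preliminaries}\label{sc:pre}

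\subsection*{Notation}
We write $[m]=\{1,\ldots,m\}$ and $\pi_i(x)=x_{-i}$. The letters $i,l$ label players. We view $\re^{n_i}$ as the kernel of $\pi_i$. The Jacobian matrix of a map $\phi$ is $D\phi$. Smooth means $C^\infty$. A \emph{cutoff} is a smooth function with values in $[0,1]$ and compact support. A \emph{signed set} is a finite set with a sign $\pm1$ on each point, and its \emph{sum} is the sum of the signs.

\subsection{Active constraints}
For $x$ with $g_i(x)\ge0$, let
\[
I_i(x)\coloneqq\{j: g_{i,j}(x)=0\},\qquad
C_i(x)\coloneqq\mbox{cone}\{a_{i,j}: j\in I_i(x)\},
\]
with $\mbox{cone}\,\emptyset=\{0\}$. A point $x\in X$ is a KKT point if $\nabla_{x_i}f_i(x)\in C_i(x)$ for all $i$. For convex GNEPs, the KKT points are exactly the GNEs. By Farkas' lemma, a point $z\in X\setminus\Omega$ is locked if and only if every $C_i(z)$ is a linear subspace.

We say that \emph{LICQ} holds at $x\in X$ if the gradients of all active $g_{i,j}$, taken in the whole vector $x$, are linearly independent. A constraint listed by two players counts twice. \emph{Slater's condition} holds at $x\in X$ if each system $g_i(\cdot,x_{-i})>0$ has a solution. A \emph{circuit} of player $i$ is a set $I\subseteq[m_i]$ such that the vectors $a_{i,j}$, $j\in I$, have a unique linear dependence up to scaling, and it can be taken with all coefficients positive. By the theorems of Gordan and Carath\'eodory, Slater's condition fails at $x$ exactly when some $I_i(x)$ contains a circuit. In particular, it fails at locked points.

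The set $Y_i\coloneqq\{y: X_i(y)\ne\emptyset\}$ is closed. By Hoffman's bound \cite{Hoffman}, $X_i(y)$ depends continuously on $y\in Y_i$. Let $Y_i^\circ\subseteq Y_i$ be the open set of $y$ for which $g_i(\cdot,y)>0$ has a solution.

\subsection{Degree and transversality}
Let $U\subseteq\re^n$ be open, and let $\phi:U\to\re^n$ be continuous with a compact zero set. Its Brouwer degree at zero is denoted by $\deg(\phi,U)$. It is invariant under homotopies whose zero set is compact, and the open domain may vary along the homotopy. A zero $x$ is \emph{nondegenerate} if $\det D\phi(x)\ne0$, and its \emph{sign} is the sign of this determinant. If all zeros are nondegenerate, the degree is the sum of their signs. We use Sard's theorem and the parametric transversality theorem as in \cite{GP}. The next statement is Hopf's extension theorem \cite[Chapter~3, \S6], applied to a large ball with small balls removed.

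\begin{theorem}\label{tm:hopf}
Let $M$ be an oriented manifold diffeomorphic to $\re^d$, $d\ge2$. Let $\phi:M\to\re^d$ be smooth with finitely many zeros, all nondegenerate. Every signed set in $M$ with the same sum as these zeros is the signed zero set of a smooth map that has only nondegenerate zeros and equals $\phi$ outside a compact set.
\end{theorem}

\section{The degree of the constraints}\label{sc:deg}

This section defines $\deg U$, proves that it forces equilibria, and computes it by pLMEs.

\subsection{The barrier map}

\begin{lemma}\label{lm:lock}
Let $z\in X\setminus\Omega$. Let $w_{i,j}^k$ be real sequences that tend to $+\infty$ for $j\in I_i(z)$ and are bounded for the other $j$. If $\sum_jw^k_{i,j}a_{i,j}$ is bounded for each $i$, then $z$ is locked.
\end{lemma}
\begin{proof}
Suppose $a_{i,j}^Tv\ge0$ for all $j\in I_i(z)$. Since $\sum_{j\in I_i(z)}w^k_{i,j}a_{i,j}^Tv$ is bounded, all these inner products vanish. So the dual cone of $C_i(z)$ is a subspace, and hence so is $C_i(z)$.
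\end{proof}

Let $U$ be a sealed chamber. Applying the lemma with $w^k_{i,j}=1/g_{i,j}(x^k)$ shows that $\|V(x^k)\|\to\infty$ whenever $x^k\in U$ tends to the boundary of $U$. Thus $V$ is proper on $U$, and we define
\[
\deg U\coloneqq\deg(V,U).
\]
Adding a bounded continuous map to $V$ does not change this degree.

\begin{theorem}\label{tm:suff}
Let $U$ be a sealed chamber with $\deg U\ne0$. For all objectives and all $\mu>0$, the equations
\begin{equation}\label{eq:path}
\nabla_{x_i}f_i(x)+\mu V_i(x)=0\qquad(i\in[N])
\end{equation}
have a solution in $U$, and $\overline U$ contains a KKT point. In particular, the constraints are universal.
\end{theorem}
\begin{proof}
The gradients are bounded on $X$, so the left side of \eqref{eq:path} has degree $\deg U\ne0$. Let $x^\mu$ be a solution, and let $z$ be a limit point as $\mu\to0$. In $\nabla_{x_i}f_i(x^\mu)=\sum_j\mu\, a_{i,j}/g_{i,j}(x^\mu)$, the terms with $j\notin I_i(z)$ tend to zero along the subsequence. The cone $C_i(z)$ is closed, so it contains $\nabla_{x_i}f_i(z)$.
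\end{proof}

\subsection{Computing the degree by pLMEs}
If some $A_i$ has rank less than $n_i$, then $V$ is not onto, and all degrees vanish. Assume now that $\rank A_i=n_i$ for all $i$. As in \cite{CNTZ}, let $\mc P$ be the set of tuples $J=(J_1,\ldots,J_N)$ such that the rows of $A_i$ labeled by $J_i$ form an invertible matrix $A_{i,J_i}$. Put $A_J=\diag(A_{1,J_1},\ldots,A_{N,J_N})$, and let $g_J$ be the vector of the $n$ constraints labeled by $J$.

Choose $c=(c_1,\ldots,c_N)$ so that $c_i$ lies in no proper subspace spanned by rows of $A_i$. For the objectives $c_i^Tx_i$, the pLME of $J$ is the constant vector $\lambda_J=A_J^{-T}c$, which has no zero entry. The branch of the KKT set labeled by $J$ is
\[
\mc K_J=\{x\in X: g_J(x)=0\}\ \mbox{ if }\lambda_J>0,\qquad \mc K_J=\emptyset\ \mbox{ otherwise}.
\]

\begin{theorem}\label{tm:formula}
If $U$ is sealed and LICQ holds on $\overline U$, then
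\begin{equation}\label{eq:formula}
\boxed{\ \deg U=\sum_{J\in\mc P}\ \sum_{z\in\mc K_J\cap\overline U}\sign\det\big(A_J^{-1}Dg_J(z)\big).\ }
\end{equation}
\end{theorem}
\begin{proof}
We count the zeros of $c+\mu V$ in $U$ for small $\mu>0$. As above, they accumulate only at points $z\in\overline U$ with $c_i\in C_i(z)$. By the choice of $c$, each player has at least $n_i$ independent active rows at $z$. By LICQ, each has exactly $n_i$ active rows. So $z\in\mc K_J$, where $J$ is its tuple of active sets.

Conversely, let $z\in\mc K_J\cap\overline U$. By LICQ, no other constraint is active, $Dg_J(z)$ is invertible, and $\Omega$ coincides with $U$ near $z$. There the equation $c+\mu V=0$ reads
\[
g_{i,j}(x)=\mu/\lambda_{i,j}(x,\mu)\qquad(i\in[N],\ j\in J_i),
\]
where $\lambda(x,\mu)$ is smooth near $(z,0)$ and $\lambda(x,0)=\lambda_J>0$. The implicit function theorem gives exactly one solution $x^\mu$ near $z$, and it lies in $U$. Finally, $\mu^2DV(x^\mu)\to A_J^T\diag(\lambda_J)^2Dg_J(z)$, which gives its sign.
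\end{proof}

\subsection{Regular constraints}\label{ssc:reg}
Let $I$ be a circuit of player $i$. Write its dependence as $\sum_{j\in I}\alpha_ja_{i,j}=0$, with $\alpha_j>0$ and $\sum_j\alpha_j=1$. Put $d=|I|-1$. Choose orthonormal coordinates $x_i=(u,w)$ in which $u\in\re^d$ is the component in the span of these $a_{i,j}$. There are a polynomial $\rho$ and a polynomial map $\zeta$ such that
\begin{equation}\label{eq:circuit}
g_{i,j}(x)=a_{i,j}^T\big(u-\zeta(x_{-i}),0\big)+\rho(x_{-i})\qquad(j\in I).
\end{equation}
Indeed, $(\zeta,\rho)$ is obtained from $(b_{i,j})_{j\in I}$ by an invertible linear map. We have $\rho=\sum_j\alpha_jg_{i,j}$, so $X_i(y)$ is empty when $\rho(y)<0$.

Suppose the constraints in $I$ are active at $z\in X$, and no other constraint of any player is. Then $z$ is locked. Let $H_z\subseteq\re^n$ be the kernel of $D(u-\zeta)(z)$. We call $z$ an \emph{exit} if $\dim\pi_l(H_z)\ge2$ for all $l$.

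\begin{definition}
The constraints are \emph{regular} if
\begin{itemize}
\item[(R1)] LICQ holds at every locked point;
\item[(R2)] the closure of every chamber that is not sealed contains an exit.
\end{itemize}
\end{definition}

Constraints without locked points are regular. This includes all constraints that satisfy Slater's condition on $X$. The next result gives two more cases.

\begin{prop}\label{pr:generic}
Assume $n-n_i\ge3$ for all $i$.
\begin{itemize}
\item[(i)] If $N\ge4$, then {\rm (R1)} implies {\rm (R2)}.
\item[(ii)] Let $A_i,b_i$ be arbitrary. For almost all affine maps $e_i(x_{-i})$, the constraints $A_ix_i\ge b_i+e_i$ are regular and satisfy LICQ at all feasible points.
\end{itemize}
\end{prop}
\begin{proof}
Assume (R1), and take a locked point in $\overline U$. Its active constraints include a circuit $I$ of some player $i$, and they are part of a local coordinate system. So $\overline U$ contains a nonempty open piece of the manifold on which exactly the constraints in $I$ are active. At a point $z$ of this piece,
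\[
\dim\pi_i(H_z)=n-n_i,\qquad
\dim\pi_l(H_z)=n-n_l-d+\rank\frac{\partial\zeta}{\partial x_l}(z_{-i})\quad(l\ne i).
\]
Since $d\le n_i$, the last number is at least $N-2$. This proves (i).

By varying the $e_i$, we can prescribe the values of all $g_{i,j}$ and of $D\zeta$ at any one point. Parametric transversality gives two conclusions for almost all $e_i$. First, LICQ holds at all feasible points. Second, each $\partial\zeta/\partial x_l$ has rank $\min(d,n_l)$ on an open dense part of the piece above. There $\dim\pi_l(H_z)=\min(n-n_l,n-d)\ge3$.
\end{proof}

\section{Characterizing universal constraints}\label{sc:nec}

Throughout this section, the constraints are regular and $n-n_i\ge3$ for all $i$. We use objectives of the form
\begin{equation}\label{eq:obj}
f_i(x)=\|x_i-\tau_i(x_{-i})\|^2,\qquad\tau_i\mbox{ a polynomial map}.
\end{equation}

\begin{theorem}\label{tm:real}
For each chamber $U$, let $k_U^+,k_U^-\ge0$ be integers, with $k_U^+-k_U^-=\deg U$ whenever $U$ is sealed. Then some GNEP with objectives \eqref{eq:obj} has exactly $k_U^++k_U^-$ GNEs in each chamber $U$, and no other GNE.
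\end{theorem}

Our main theorem follows from it.

\begin{theorem}\label{tm:main}
Let the constraints in \eqref{eq:GNEP} be regular, with $X$ compact and $n-n_i\ge3$ for all $i$. The following are equivalent:
\begin{itemize}
\item[(i)] Every GNEP with these constraints has a KKT point.
\item[(ii)] The constraints are universal.
\item[(iii)] Every GNEP with these constraints and objectives \eqref{eq:obj} has a GNE.
\item[(iv)] Some chamber is sealed and has nonzero degree.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Theorem~\ref{tm:suff} gives (iv)$\Rightarrow$(i). If (iv) fails, Theorem~\ref{tm:real} applies with all $k_U^\pm=0$, so (iii) fails.
\end{proof}

\begin{remark}
Suppose also that LICQ holds on $X$, as it does generically. Then the closures of the chambers are the components of $X$. By the first lines of the proof of Proposition~\ref{pr:generic}, a chamber is sealed exactly when no circuit is active on its closure. So (iv) says that on some component of $X$, Slater's condition holds everywhere and the sum \eqref{eq:formula} is nonzero.
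\end{remark}

The rest of the section proves Theorem~\ref{tm:real}. We construct the best responses first and the objectives last. Exits let us adjust the signed number of equilibria in each chamber that is not sealed. We then move equilibria inside the chambers and cancel them in pairs.

\subsection{Response profiles}
We need responses that stay in the relative interior of $X_i(y)$, even where this set degenerates. Fix positive smooth functions $\omega_{i,j}$ on $\re^{n-n_i}$. They will be specified in Subsection~\ref{ssc:exit}. Let $h(s)=s\log s-s$, with $h(0)=0$. For $y\in Y_i$ and $t\in\re^{n_i}$, define
\[
R_i(y,t)\coloneqq\mathop{\rm argmin}_{x_i\in X_i(y)}\ \tfrac12\|x_i-t\|^2+\sum_j\omega_{i,j}(y)\,h\big(g_{i,j}(x_i,y)\big).
\]
This objective is continuous and strongly convex in $x_i$, and $X_i(y)$ is continuous in $y$. Hence $R_i$ is continuous. Put
\[
W_i(x)\coloneqq x_i+\sum_{j\notin I_i(x)}\omega_{i,j}(x_{-i})\log\big(g_{i,j}(x)\big)\,a_{i,j}.
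\]
For $x$ with $g_i(x)\ge0$, we have
\begin{equation}\label{eq:R}
x_i=R_i(x_{-i},t)\iff C_i(x)\mbox{ is a subspace and }t-W_i(x)\in C_i(x).
\end{equation}
Indeed, if $C_i(x)$ is not a subspace, some feasible direction makes an active constraint slack, and the slope in that direction is $-\infty$. If $C_i(x)$ is a subspace, then $X_i(x_{-i})$ agrees with $x_i+C_i(x)^\perp$ near $x_i$, and \eqref{eq:R} is the first order condition.

For $y\in Y_i^\circ$, no constraint is active at $R_i(y,t)$. Then $R_i(y,\cdot)$ is the inverse of $W_i(\cdot,y)$ on the strictly feasible set. Since $\partial W_i/\partial x_i$ is positive definite there, $R_i$ is smooth on $Y_i^\circ\times\re^{n_i}$.

A \emph{profile} is a tuple $r$ of maps $r_i(y)=R_i(y,t_i(y))$ on $Y_i$, where the \emph{targets} $t_i$ are smooth on $\re^{n-n_i}$. If we change $r_i$ smoothly on a compact subset of $Y_i^\circ$ and keep it strictly feasible, we again get a profile. The new target is $W_i(r_i(y),y)$ on $Y_i^\circ$. Let $\Gamma_i\subseteq\re^n$ be the graph of $r_i$, which is closed, and let
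\[
\Phi(x)\coloneqq\big(x_i-r_i(x_{-i})\big)_{i\in[N]}.
\]
The \emph{zeros} of $r$ are the zeros of $\Phi$ in $X$, that is, the points of $\bigcap_i\Gamma_i$. Distinct zeros have distinct images under every $\pi_i$. By \eqref{eq:R}, each zero lies in $\Omega$ or is locked. On $\Omega$, the map $W-t=(W_i(x)-t_i(x_{-i}))_i$ has the same zeros as $\Phi$, and at a zero
\begin{equation}\label{eq:DW}
D(W-t)=\diag(\partial W_i/\partial x_i)\,D\Phi .
\end{equation}
A profile is \emph{good} if all its zeros lie in $\Omega$ and are nondegenerate. It then has finitely many zeros. Its \emph{index} on a chamber is the sum of the signs of its zeros there.

\begin{lemma}\label{lm:index}
The index of a good profile on a sealed chamber $U$ is $\deg U$.
\end{lemma}
\begin{proof}
By \eqref{eq:DW}, the index is $\deg(W-t,U)$. Up to a bounded term, the $i$th block of $(1-\theta)(W-t)+\theta V$ is $-\sum_jw_{i,j}a_{i,j}$, where $w_{i,j}=\theta/g_{i,j}-(1-\theta)\omega_{i,j}\log g_{i,j}$. This weight tends to $+\infty$ as $g_{i,j}\to0$, uniformly in $\theta\in[0,1]$. By Lemma~\ref{lm:lock}, the homotopy has a compact zero set in $U\times[0,1]$.
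\end{proof}

\subsection{General position}
Call a tuple $I=(I_1,\ldots,I_N)$ of label sets \emph{flat} if each $\mbox{cone}\{a_{i,j}:j\in I_i\}$ is a subspace. Let $L_I\subseteq\re^n$ be the product of these subspaces, and put $|I|=\sum_i|I_i|$. Then $\dim L_I<|I|$ unless $|I|=0$. Let $F_I$ be the set of points of $X$ with active sets $I$. By (R1), it is empty or a manifold of dimension $n-|I|$. The map $W$ is smooth on it.

A segment $\gamma(s)=(1-s)p+sq$, $s\in[0,1]$, contained in $\Omega$ is \emph{admissible} if $p_l\ne q_l$ for all $l$, and if for all $i$ and all flat $I$ the set
\begin{equation}\label{eq:strip}
\{(x,s)\in F_I\times\re: x_{-i}=\gamma_{-i}(s)\}
\end{equation}
is empty or a manifold of dimension $n_i+1-|I|$. By parametric transversality, these two conditions hold for almost all $(p,q)$. The \emph{curtain} of player $i$ over $\gamma$ is
\[
\Sigma_i\coloneqq\Big\{\big((1-\theta)\,r_i(\gamma_{-i}(s))+\theta\,\gamma_i(s),\ \gamma_{-i}(s)\big): s,\theta\in[0,1]\Big\}.
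\]
It is the set swept out when the graph $\Gamma_i$ is pulled onto $\gamma$. It is compact, and $g_i>0$ on it by convexity.

We often perturb a profile while \emph{freezing} it on closed sets $Z_l\subseteq\re^{n-n_l}$. Take smooth functions $\psi_l\ge0$ with zero sets $Z_l$. For $\xi\in\re^n$, let $r^\xi$ be the profile with targets $t_l+\psi_l\xi_l$. A point $x$ is \emph{free} if $x_{-l}\notin Z_l$ for all $l$. If each $Z_l$ contains a neighborhood of the projections of all zeros, then $r^\xi$ has the same zeros as $r$ for small $\xi$, because $X$ is compact.

\begin{lemma}\label{lm:gp}
For almost all $\xi$, the profile $r^\xi$ has the following properties:
\begin{itemize}
\item[(i)] Every free zero lies in $\Omega$ and is nondegenerate.
\item[(ii)] For a given admissible segment and every $i$, the set $\Sigma_i\cap\bigcap_{l\ne i}\Gamma_l$ contains no free point.
\end{itemize}
\end{lemma}
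\begin{proof}
In both parts, the point $x$ in question lies in $F_I$ for a flat $I$. If $x$ is free and lies on $\Gamma_l$, then \eqref{eq:R} gives
\begin{equation}\label{eq:xi}
\xi_l=\big(W_l(x)+\nu_l-t_l(x_{-l})\big)/\psi_l(x_{-l})\quad\mbox{for some }\nu_l\in C_l(x).
\end{equation}

(i) If $|I|>0$, then $\xi$ lies in a smooth image of an open subset of $F_I\times L_I$. This manifold has dimension less than $n$, so the image is a null set. If $|I|=0$, take $\xi$ to be a regular value of the right side of \eqref{eq:xi} and use \eqref{eq:DW}.

(ii) Let $(s,\theta)$ be the parameters of $x$ on the curtain. If $\theta<1$, then
\[
r_i^\xi(x_{-i})=(x_i-\theta\gamma_i(s))/(1-\theta),
\]
and applying $W_i$ to this strictly feasible point determines $\xi_i$. So $\xi$ is a smooth function of $\theta$, of $\nu\in L_I$, and of a point of \eqref{eq:strip}. These are at most $n_i+2<n$ parameters. If $\theta=1$, then $x=\gamma(s)$, and $\xi_{-i}\in\re^{n-n_i}$ is a smooth function of $s$ alone. In both cases $\xi$ lies in a null set.
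\end{proof}

\subsection{Two local constructions}
Number the players so that $n_1\ge n_l$ for all $l$. Let $\mc G$ be the set of $n\times n$ matrices whose diagonal blocks are identity matrices. Every Jacobian $D\Phi$ belongs to $\mc G$.

\begin{lemma}\label{lm:jac}
Let $P=[P_2\ \cdots\ P_N]$, where each $P_l\in\re^{n_1\times n_l}$ is injective. Let $p$ be a zero of a good profile. Then there is a good profile with the same signed zeros such that $r_1(y)=p_1+P(y-p_{-1})$ near $p_{-1}$.
\end{lemma}
\begin{proof}
We first show that the matrices in $\mc G$ with a given sign of the determinant form a path connected set. Separating the first block, write
\[
G=\begin{bmatrix}I&-P\\-Q&B\end{bmatrix},\qquad S=B-QP,\qquad\det G=\det S .
\]
The matrices with all $P_l$ injective are dense. For each such $P$, the affine map $(Q,B)\mapsto S$ is onto, since $S_{ll}=I-Q_lP_l$ and the off-diagonal blocks of $B$ are arbitrary. So two such matrices are joined by a nonsingular path if they agree in the sign of $\det S$ and in the signs of $\det P_l$ for all square $P_l$.

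To change the latter signs, fix $S$ of the given sign such that each $S_{ll}$ fixes the first coordinate vector. For the positive sign, take $S=I$. For the negative sign, negate the last diagonal entry of a block of size at least two. If there is no such block, put $S_{23}=S_{32}=2$ instead. Let $E_l$ be the standard inclusion of $\re^{n_l}$ in $\re^{n_1}$. Put
\[
P_l=E_l\diag(\theta_l,1,\ldots,1),\qquad Q_l=(I-S_{ll})E_l^T,\qquad B=S+QP.
\]
Then $Q_lP_l=I-S_{ll}$, so $G\in\mc G$ and $\det G=\det S$ for all $\theta_l\in[-1,1]$. This proves connectedness. We have also seen that the $P$ in the statement occurs with either sign of $\det G$.

Let $G_0=D\Phi(p)$. Let $G\in\mc G$ be such that $\|G-G_0\|$ is less than the least singular value of $G_0$. Replace $\Phi_i$ by
\[
\Phi_i'=(1-\chi_i)\Phi_i+\chi_i\cdot(G(x-p))_i,
\]
where $\chi_i(x_{-i})$ is a cutoff that equals $1$ near $p_{-i}$ and is supported within distance $\epsilon$ of it. For small $\epsilon$, this defines a profile. Uniformly in the cutoffs,
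\[
\|\Phi'(x)-G_0(x-p)\|\le\|G-G_0\|\,\|x-p\|+o(\|x-p\|).
\]
So $p$ is the only zero in a ball that does not depend on $\epsilon$. As $\epsilon\to0$, the map $\Phi'$ tends to $\Phi$ uniformly on $X$ and equals $\Phi$ near the other zeros. Hence the zeros are unchanged, and $\Phi'=G(x-p)$ near $p$. Finitely many such steps along a path reach a matrix with the required first block row.
\end{proof}

The response $r_l$ cannot depend on $x_l$. On a manifold where $x_{-l}$ determines $x_l$, this is no restriction, and Hopf's theorem applies. The next lemma makes this precise. It concerns arbitrary smooth maps $r_l$, with $\Phi$ and $\Sigma_l$ defined by the formulas above.

\begin{lemma}\label{lm:mirror}
Let $\gamma$ be a segment or a point, let $\mc O$ be an open neighborhood of it, and let each $r_l$ be smooth on $\pi_l(\mc O)$. Let $T$ be a set of at least two coordinates. Assume:
\begin{itemize}
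\item[(a)] The coordinates of $\Phi$ outside $T$ have independent gradients on $\mc O$. Their zero set $M\subseteq\mc O$ contains $\gamma$ and is embedded by every $\pi_l$.
\item[(b)] The zeros of $\Phi$ in $\mc O$ are nondegenerate and lie on $\gamma$.
\end{itemize}
For small $\delta>0$, let $M_\delta$ be a neighborhood of $\gamma$ in $M$ that is diffeomorphic to an open ball and lies within distance $\delta$ of $\gamma$. Let $E\subset M_\delta$ be a signed set with the same sum as the zeros in {\rm (b)}. Then there are smooth maps $r_l'$ such that:
\begin{itemize}
\item[(i)] $r_l'-r_l$ involves only coordinates in $T$ and is supported within distance $2\delta$ of $\pi_l(\gamma)$.
\item[(ii)] If $r_l'(y)\ne r_l(y)$, then $(r_l'(y),y)$ is within distance $O(\delta)$ of $\Sigma_l$.
\item[(iii)] The zeros of $\Phi'$ in $\mc O$ are nondegenerate and form the signed set $E$.
\end{itemize}
\end{lemma}
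\begin{proof}
The map $\Phi$ sends $M$ to $\re^T$, and $\dim M=|T|$. Orient $M$ by its defining equations, so that the signs of zeros on $M$ agree with their signs in $\re^n$. Theorem~\ref{tm:hopf} gives $\Psi:M\to\re^T$ with signed zero set $E$, equal to $\Phi$ outside a compact subset of $M_\delta$. Choose a smooth $\lambda:M\to(0,1]$, equal to $1$ outside a compact subset of $M_\delta$, with $\lambda\|\Phi-\Psi\|\le\delta$. On $M$, put
\[
\Delta\coloneqq\Phi-\lambda\Psi=(1-\lambda)\Phi+\lambda(\Phi-\Psi).
\]
For $y$ in a tubular neighborhood of $\pi_l(M)$, let $x(y)\in M$ be the point over the retraction of $y$. Define
\[
r_l'(y)=r_l(y)+\chi_l(y)\,\Delta_l(x(y)).
\]
Here $\chi_l$ is a cutoff that equals $1$ on the projection of the support of $\Delta$ and is supported where the retraction moves points by less than $\delta$. Then (i) holds. All zeros of $\Phi'$ in $\mc O$ lie on $M$, where $\Phi'=\lambda\Psi$. This gives (iii). Finally, with $x=x(y)$ and $\theta=\chi_l(1-\lambda)\in[0,1]$,
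\[
r_l'(y)=r_l(y)+\theta\,\big(x_l-r_l(x_{-l})\big)+O(\delta).
\]
If $r_l'(y)\ne r_l(y)$, then $x$ is within $\delta$ of $\gamma$ and $y$ is within $\delta$ of $x_{-l}$. This gives (ii).
\end{proof}

\subsection{Moving and cancelling zeros}

\begin{prop}\label{pr:move}
Let $r$ be a good profile, and let $\gamma=[p,q]$ be admissible. Assume that no zero $e\notin\{p,q\}$ has $e_{-l}\in\pi_l(\gamma)$ for any $l$. Let $E\subseteq\{p,q\}$ be a signed set with the same sum as the zeros on $\gamma$. Then there is a good profile whose signed zeros are those of $r$ off $\gamma$, together with $E$.
\end{prop}
\begin{proof}
Let $v=q-p$. All blocks of $v$ are nonzero, so there are injective $P_l\in\re^{n_1\times n_l}$ with $P_lv_l=v_1/(N-1)$ for $l\ge2$. Put $\Lambda(y)=p_1+P(y-p_{-1})$. The affine space $\{x_1=\Lambda(x_{-1})\}$ contains $\gamma$, and every $\pi_l$ is injective on it. By Lemma~\ref{lm:jac}, we may assume that $r_1=\Lambda$ near $e_{-1}$ for each zero $e\in\{p,q\}$.

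\emph{Step 1: make $r_1=\Lambda$ near $\pi_1(\gamma)$.}
Let each $Z_l$ be a union of small closed balls about the points $e_{-l}$, where $e$ runs over the zeros. Choose $Z_1$ so that $r_1=\Lambda$ on the balls of the zeros on $\gamma$, while the other balls miss $\pi_1(\gamma)$. For $l\ge2$, choose the balls so small that $x\in\Gamma_l$ and $x_{-l}\in Z_l$ imply $x_{-1}\in Z_1$. Freeze on these sets and apply Lemma~\ref{lm:gp}(ii) with a small $\xi$. The zeros do not change.

Now a point $x\in\Sigma_1\cap\Gamma_2\cap\cdots\cap\Gamma_N$ is not free, so $x_{-1}\in Z_1\cap\pi_1(\gamma)$. Over this set $r_1=\Lambda$, so the curtain lies in $\Gamma_1$. Thus $x$ is a zero.

Replace $r_1$ by $r_1+\chi(\Lambda-r_1)$, where the cutoff $\chi$ equals $1$ near $\pi_1(\gamma)$ and is supported within distance $\delta$ of it. For small $\delta$, the changed part of the graph projects outside $Z_1$ and lies within $O(\delta)$ of $\Sigma_1$. So it is strictly feasible. Suppose it contained a zero for arbitrarily small $\delta$. A limit of these zeros would lie in $\Sigma_1\cap\Gamma_2\cap\cdots\cap\Gamma_N$, so it would be an old zero. But old zeros project into the interior of $Z_1$. Hence the signed zeros are unchanged for small $\delta$.

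\emph{Step 2: put the other curtains in general position.}
Let $Z$ be a closed neighborhood of $\pi_1(\gamma)$ on which $r_1=\Lambda$. Freeze each player $l$ on new small balls about the points $e_{-l}$, and freeze player $1$ on $Z$ as well. Apply Lemma~\ref{lm:gp}(ii) again with a small $\xi$. We claim that, if the balls are small enough,
\begin{equation}\label{eq:claim}
\Sigma_i\cap\bigcap_{l\ne i}\Gamma_l\subseteq\gamma\qquad(i\ge2).
\end{equation}
A point $x$ of the left side is not free. Suppose $x_{-l}$ lies in the ball about $e_{-l}$. If $l\ne i$, then $x\in\Gamma_l$ is close to $e$. So, whether or not $l=i$, the point $e_{-i}$ is close to $x_{-i}\in\pi_i(\gamma)$. This forces $e\in\{p,q\}$. When $l=i$, the part of the curtain over the ball is then also close to $e$. Thus $x$ is close to $p$ or $q$, and $x_{-1}\in Z$. These estimates use only frozen values, so they do not depend on $\xi$.

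Therefore $x_{-1}\in Z$ in every case, and $x_1=\Lambda(x_{-1})$. Since $x_{-i}\in\pi_i(\gamma)$, injectivity of $\pi_i$ gives $x\in\gamma$. This proves \eqref{eq:claim}.

\emph{Step 3: change the zeros.}
Let $\mc O\subseteq\Omega$ be a neighborhood of $\gamma$ with $\pi_1(\mc O)\subseteq Z$ that contains no zero off $\gamma$. Apply Lemma~\ref{lm:mirror}, where $T$ consists of all coordinates of the players $2,\ldots,N$. For small $\delta$, the result is a profile by part (ii) of that lemma. It is unchanged near the zeros off $\gamma$, and its signed zero set in $\mc O$ is $E$.

Suppose it had a new zero outside $\mc O$ for arbitrarily small $\delta$. A limit $x\notin\mc O$ of such zeros lies in $\Gamma_1$, in $\Gamma_l\cup\Sigma_l$ for each $l\ge2$, and in at least one of these curtains. If it lies in only one, then $x\in\gamma$ by \eqref{eq:claim}. If it lies in two, then $x_{-i}=\gamma_{-i}(s)$ and $x_{-l}=\gamma_{-l}(s')$ for distinct $i,l\ge2$. Comparing first blocks gives $s=s'$, so again $x\in\gamma$. This is a contradiction.
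\end{proof}

\subsection{Changing the index at exits}\label{ssc:exit}
Choose one exit in the closure of each chamber that is not sealed. Near an exit $z$, the points with the same active constraints are also exits. They form a manifold tangent to a hyperplane of $H_z$, so each $\pi_l$ has positive rank on it. We can therefore choose the exits with distinct images under every $\pi_l$. If a chosen exit $z$ has the circuit $I$ of player $i$, we require $\omega_{i,j}=\alpha_j$ near $z_{-i}$ for $j\in I$. The weights are otherwise arbitrary.

\begin{prop}\label{pr:exit}
There is a good profile with any prescribed indices on the chambers that are not sealed.
\end{prop}
\begin{proof}
Let $z\in\overline U$ be a chosen exit. We use the notation of Subsection~\ref{ssc:reg}.

\emph{Step 1: responses near $z$.}
Let $\tilde r_l$ be smooth maps near $z_{-l}$ with values near $z_l$, such that the $u$-part of $\tilde r_i$ is $\zeta$. We claim that they come from smooth targets. For $l\ne i$ this is clear, since $\tilde r_l$ is strictly feasible. For player $i$, take
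\[
t_i(y)=\tilde r_i(y)+\sum_{j\notin I}\omega_{i,j}(y)\log\big(g_{i,j}(\tilde r_i(y),y)\big)\,a_{i,j}.
\]
By \eqref{eq:circuit}, each constraint in $I$ has the value $\rho(y)$ at $(\tilde r_i(y),y)$. Also $\sum_{j\in I}\omega_{i,j}a_{i,j}=0$. So \eqref{eq:R} gives $R_i(y,t_i(y))=\tilde r_i(y)$ whenever $\rho(y)\ge0$. When $\rho(y)<0$, the point $y$ is not in $Y_i$. Thus, near $z$, the zeros of such a profile are those zeros of the smooth map $\tilde\Phi=(x_l-\tilde r_l(x_{-l}))_l$ at which $\rho\ge0$. The ones with $\rho>0$ lie in $U$.

\emph{Step 2: a local model.}
By LICQ and \eqref{eq:circuit}, the differential of $\rho$ does not vanish on $H_z$. Since $z$ is an exit, a generic plane $M_0\subseteq H_z$ is mapped injectively by every $\pi_l$, and the differential of $\rho$ does not vanish on it.

The spaces $\re^{n_l}$ embed in $\re^n/M_0$ and span it. Choose a linear projection $\phi_i$ of $\re^n/M_0$ onto $\re^{n_i}$ whose $u$-part is $D(u-\zeta)(z)$. Choose an inner product that makes $\phi_i$ orthogonal, and let $\phi_l$ be the orthogonal projection onto $\re^{n_l}$ for $l\ne i$. Then $G=(\phi_l)_l$ defines a matrix in $\mc G$ with kernel $M_0$. Its $u$-rows are independent. Extend them by other rows to a basis of the row space, and let $T$ label the two rows left over. Every linear functional on $M_0$ factors through each $\pi_l$. So we can change these two rows, staying in $\mc G$, to make $G$ invertible.

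Let $\tilde\Phi$ have $u$-part $u-\zeta(x_{-i})$, and let its other coordinates be those of $G(x-z)$. It has the form in Step~1, and $D\tilde\Phi(z)=G$. It satisfies the assumptions of Lemma~\ref{lm:mirror} with $\gamma=\{z\}$ on every small ball about $z$. The surface $M$ is tangent to $M_0$, so $\rho$ takes both signs on each $M_\delta$.

\emph{Step 3: the global profile.}
Take a profile that agrees with these models on small closed balls about the chosen exits, so that the exit is the only zero in each ball. Freeze it on neighborhoods $Z_l$ of the points $z_{-l}$, so small that the graph of $r_l$ over $Z_l$ lies in these balls. Apply Lemma~\ref{lm:gp}(i) with a small $\xi$. The exits remain the only zeros in the balls. All other zeros are free, so they lie in $\Omega$ and are nondegenerate. By compactness there are finitely many.

Now apply Lemma~\ref{lm:mirror} on a smaller ball about each exit $z$. The curtains equal $\{z\}$, so for small $\delta$ no zero outside this ball is created or changed. The $u$-part is not changed, so Step~1 shows that the result is a profile. Choose $E\subset M_\delta$ with no point on $\{\rho=0\}$. Only the total sum of $E$ is prescribed, and its points with $\rho<0$ are not zeros of the profile. So the sum over its points with $\rho>0$ can be any integer. The new profile is good, and its index on $U$ is arbitrary.
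\end{proof}

\subsection{Proof of Theorem~\ref{tm:real}}
By Proposition~\ref{pr:exit} and Lemma~\ref{lm:index}, there is a good profile with index $k_U^+-k_U^-$ on every chamber $U$.

Suppose $U$ contains zeros $p,q$ of opposite signs. Join them by a polygonal path in $U$, and move its vertices to generic nearby points $p^0,\ldots,p^k$. All its segments are then admissible. Their projections miss those of the other zeros, and only the last segment has a projection that contains that of $p^k$. We first move the zero $p$ to $p^0$. To do so, add $\chi_l\Phi_l(p^0)$ to each $r_l$, where $\chi_l$ is a fixed cutoff with small support that equals $1$ near $p_{-l}$. This change is small in $C^1$, so it keeps the sign and creates no other zero. In the same way we move $q$ to $p^k$.

Proposition~\ref{pr:move} now carries the zero $p^0$ along the path, and on the last segment it cancels it with $p^k$. The same proposition creates a pair of opposite zeros on any generic short segment in $U$. After finitely many such steps, each $U$ contains $k_U^+$ positive and $k_U^-$ negative zeros.

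Each $r_i$ is continuous on the compact set $\pi_i(X)$ and smooth near the projections of the zeros. By the Weierstrass theorem, we can approximate it by a polynomial map $\tau_i$, uniformly on $\pi_i(X)$ and in $C^1$ near these points. For the objectives \eqref{eq:obj}, the best response to $y$ is the projection of $\tau_i(y)$ onto $X_i(y)$. It is within $\|\tau_i(y)-r_i(y)\|$ of $r_i(y)$. So, for close approximations, every GNE is close to a zero of $r$. There $\tau_i$ is strictly feasible, and the GNEs are the solutions of $x_i=\tau_i(x_{-i})$, $i\in[N]$. Each nondegenerate zero has exactly one such solution nearby. \qed

\section{Linear constraints and complexity}\label{sc:lin}

Condition (iv) of Theorem~\ref{tm:main} is decidable for rational data. The chambers and the locked points are semialgebraic, and $\deg U$ is a signed count of the preimages of a regular value of the rational map $V$. All of these can be computed by the algorithms in \cite{BPR}. In this section the $b_i$ are affine. Then $\Omega$ is empty or is the only chamber. If LICQ holds on $X$ and $n$ is fixed, we can test (iv) in polynomial time by listing the vertices of $X$ and using \eqref{eq:formula}.

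\subsection{Stable universality}
Call linear constraints \emph{stably universal} if they are universal and remain so under all small changes of the affine maps $b_i$. The changes may differ from player to player.

\begin{corollary}\label{cor:stable}
Let $n-n_i\ge3$ for all $i$. Linear constraints are stably universal if and only if Slater's condition holds on $X$, $\Omega\ne\emptyset$, and $\deg\Omega\ne0$.
\end{corollary}
\begin{proof}
Suppose the three conditions hold. Small changes keep $X$ uniformly bounded, keep $\Omega$ nonempty, and preserve Slater's condition on $X$. By Lemma~\ref{lm:lock}, the barrier maps along a short segment of changes form a homotopy with a compact zero set. So the degree is constant, and Theorem~\ref{tm:suff} applies.

Conversely, let the constraints be stably universal. Suppose a circuit $I$ of player $i$ is active at some $z\in X$. Relax all other constraints slightly. Tilt one $b_{i,j}$, $j\in I$, about $z_{-i}$ so that $\nabla\rho\ne0$. Now LICQ holds at $z$, so all nearby systems have a feasible point at which exactly $I$ is active. By Proposition~\ref{pr:generic}(ii), one of them is regular. It has no sealed chamber, so it is not universal, a contradiction. Hence Slater's condition holds on $X$. The given constraints are then regular, and Theorem~\ref{tm:main} gives the other two conditions.
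\end{proof}

\subsection{The degree is hard to compute}
The sum \eqref{eq:formula} runs over exponentially many branches. We show that it encodes general counting problems, although $X$ is a convex polytope. Recall that deciding whether two Boolean formulas have different numbers of satisfying assignments is complete for the class $\mathsf{C_{\ne}P}$. The proof passes through the degree of a linear complementarity map, a notion treated in \cite[Chapter~6]{CPS}.

\begin{theorem}\label{tm:hard}
Consider two players with rational linear constraints that satisfy Slater's condition on $X$. Computing $\deg\Omega$ is $\#\mathsf P$-hard, and deciding universality is $\mathsf{C_{\ne}P}$-hard.
\end{theorem}
\begin{proof}
For a Boolean formula $\beta:\{\pm1\}^k\to\{\pm1\}$, let
\[
\Delta(\beta)\coloneqq\sum_{\beta(\sigma)=1}\sigma_1\cdots\sigma_k .
\]
Given two formulas, add one bit that selects between them and one bit that adjusts the product of all bits. This gives a polynomial size $\beta$ for which $\Delta(\beta)$ is the difference of their numbers of satisfying assignments. It suffices to build constraints with $\deg\Omega=\pm\Delta(\beta)$.

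Replace AND, OR and NOT by $\min$, $\max$ and negation. This extends $\beta$ to a positively homogeneous function on $\re^k$. The map
\[
\phi(y,s)=\big(|y_1|-s,\ \ldots,\ |y_k|-s,\ \beta(y)\big)
\]
vanishes only at the origin. The preimages of $(0,\ldots,0,1)$ are the points $(\sigma,1)$ with $\beta(\sigma)=1$. Near such a point, use the coordinates $v_j=\sigma_jy_j-s$ and $s$. Then $\phi=(v,\beta)$, and $\beta=s$ on $\{v=0\}$. So the local degree is $\sigma_1\cdots\sigma_k$, and $\phi$ has degree $\Delta(\beta)$.

Write each $\min$ or $\max$ as $(a+b\mp|a-b|)/2$. For each gate, introduce a new variable in place of $a-b$ inside the absolute value, and append the difference between this variable and $a-b$ as a new coordinate of the map. The new equations are triangular with unit diagonal. So the enlarged map $\Psi:\re^q\to\re^q$ has the same degree and vanishes only at the origin. We have $q\ge3$, and
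\[
\Psi(\eta)=\sum_{j=1}^q\big(\max(\eta_j,0)\,d_j^++\max(-\eta_j,0)\,d_j^-\big)
\]
for rational vectors $d_j^\pm$ computable in polynomial time.

Let $x_1,x_2\in\re^q$ and $v=x_1-x_2$. Choose $\epsilon>0$ with $\epsilon\|d_j^\pm\|_1<1$ for all $j$. Impose
\[
\mbox{player 1: }\ 1\mp x_{2,j}+(d_j^\pm)^Tv\ge0,\qquad
\mbox{player 2: }\ -\epsilon\le v_j\le\epsilon\qquad(j\in[q]).
\]
Then $X$ is bounded and $0\in\Omega$. For each player and each $j$, at most one of the two constraints is active at a point of $X$. An active circuit of player $1$ would give a nonzero root of $\Psi$. So Slater's condition holds on $X$.

The block $V_2$ depends only on $v$. It is a diffeomorphism from the open cube onto $\re^q$ that fixes $0$. Hence $\deg\Omega$ equals, up to sign, the degree of $V_1$ on $\{v=0\}$. There,
\[
-V_1=\sum_j\Big(\frac{d_j^+}{1-x_{2,j}}+\frac{d_j^-}{1+x_{2,j}}\Big)=\Psi(\eta)+O(1),\qquad
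\eta_j=\frac1{1-x_{2,j}}-\frac1{1+x_{2,j}} .
\]
The map $x_2\mapsto\eta$ is a diffeomorphism from $(-1,1)^q$ onto $\re^q$. So $\deg\Omega=\pm\Delta(\beta)$. The second claim follows from Theorem~\ref{tm:main}.
\end{proof}

A $\mathsf{C_{\ne}P}$ oracle can verify guessed values of $\#\mathsf P$ functions. By Toda's theorem \cite{Toda}, no condition that can be tested in the polynomial hierarchy is equivalent to universality on this class, unless the hierarchy collapses.

\subsection{Shared equality constraints}
Condition (R1) fails when a shared constraint is active at a locked point. We show that the criterion has no computable extension to all such systems. \v Cadek et al.\ \cite[Theorem~1.1(a)]{CKMVW} proved that the following problem is undecidable: given a finite simplicial complex $K$ of dimension four, a subcomplex $L$, and a simplicial map $\phi$ from $L$ to a fixed triangulation of $S^2$, does $\phi$ extend continuously to $K$? Franek and Kr\v c\'al \cite{FranekKrcal} used this problem in a similar way for robust solvability of equations.

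\begin{theorem}\label{tm:undec}
No algorithm decides whether rational linear constraints are universal, even for two players with $(n_1,n_2)=(14,10)$ and compact $X$.
\end{theorem}
\begin{proof}
Realize $S^2$ as the boundary of a rational polytope in $[-1,1]^3$ with $0$ in its interior. The question is whether $\phi$ extends to a map $K\to\re^3\setminus\{0\}$. After a barycentric subdivision, every simplex of $K$ with all vertices in $L$ belongs to $L$, and $\phi$ is still affine on simplices.

Place the $k$th vertex at $v_k=(k,k^2,\ldots,k^{10})$, and let $P$ be the convex hull of the vertices. A simplex $\sigma\in K$ has at most five vertices. So there is an affine function $h_\sigma$ with $h_\sigma(v_k)=\prod_{j\in\sigma}(k-j)^2$ for all $k$. Thus $\sigma$ is the face $P\cap\{h_\sigma=0\}$, and $K$ is a union of faces of $P$.

Let $Q_0$ be the convex hull of the points $(v_k,\phi(v_k))$ for $v_k\in L$ and the cubes $\{v_k\}\times[-1,1]^3$ for $v_k\notin L$. Define the rational polytope
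\[
Q=\{(u,y,s): (u,y)\in Q_0,\ \ 0\le s\le h_\sigma(u)\ \mbox{for all }\sigma\in K\}.
\]
Let $Q(u)\subseteq\re^4$ be its fiber over $u\in P$. We claim that $\phi$ extends if and only if these fibers have a continuous selection that never vanishes.

Given such a selection $(y,s)$, we have $s=0$ on $K$ and $y=\phi$ on $L$. So $y$ is an extension. Conversely, let $\psi:K\to[-1,1]^3\setminus\{0\}$ extend $\phi$. Write $u\in K$ as $(1-\theta)u'+\theta u''$, where $u'\in L$ and $u''$ is spanned by the vertices outside $L$. The fiber of $Q_0$ over $u$ is $(1-\theta)\phi(u')+\theta[-1,1]^3$. Compose $\psi$ with the self-map of $K$ that replaces $\theta$ by $\max(0,4\theta-3)$. Then $\psi(u)=\phi(u')$ for $\theta\le3/4$. So $y=\max(1-\theta,1/4)\,\psi(u)$ is nonzero and lies in the fiber. Extend $y$ to $P$ by Tietze's theorem, and project it onto the fibers of $Q_0$. Take $s=\min_\sigma h_\sigma(u)$, which is positive off $K$. This proves the claim.

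Let $x_1=(u,y,s)\in\re^{14}$ and $x_2=w\in\re^{10}$. Impose
\[
\mbox{player 1: }\ u=w,\ \ (u,y,s)\in Q;\qquad
\mbox{player 2: }\ w=u,\ \ w=u+(y,s,0,\ldots,0).
\]
Then $X=\{(u,0,0,u): u\in P,\ 0\in Q(u)\}$. On $X$, the feasible set of player $2$ is a single point. If a selection as in the claim exists, approximate it by a polynomial map $\tau$ and take $f_1=\|(y,s)-\tau(w)\|^2$. The best response never has $(y,s)=0$, so there is no GNE. Conversely, for any convex GNEP, the projection of $-\nabla_{(y,s)}f_1(u,0,0,u)$ onto $Q(u)$ is a continuous selection. It vanishes at $u$ exactly when $(u,0,0,u)$ is a GNE. So the constraints are universal if and only if $\phi$ does not extend.
\end{proof}

\section{Examples}\label{sc:ex}

\begin{example}
Let the players be scalar, with indices modulo $N$. Give player $i$ the constraints
\[
|x_i-2x_{i+1}|\le1,\qquad|x_i|\le3 .
\]
They are not shared, and $X_i(x_{-i})$ is empty when $|x_{i+1}|>2$. On $X$ we have $\|x\|_\infty\le1$. So $X$ is a parallelepiped on which LICQ and Slater's condition hold. For $c=(1,\ldots,1)$, only one branch is nonempty. It is given by $x_i=2x_{i+1}-1$ for all $i$, and its determinant in \eqref{eq:formula} is $1-2^N$. Hence $\deg\Omega=-1$, and the constraints are universal.
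\end{example}

\begin{example}
Let each player have $x_i\ge0$ and the shared constraints $Bx\le d$. Here $d>0$, and $B\ge0$ has no zero column. If a shared constraint is active, some player can make it slack by lowering a positive coordinate. If none is active, a zero coordinate can be raised. So there are no locked points, although LICQ and Slater's condition may both fail. The map $V$ is the gradient of the strictly convex logarithmic barrier of $X$. Thus $\deg\Omega=1$, in agreement with Rosen's theorem.
\end{example}

\begin{example}\label{ex:dim}
Theorem~\ref{tm:main} fails for $(n_1,n_2)=(3,2)$. The map
\[
\phi(u)=\big((u_1^2-1)(u_1^2-4),\ u_1u_2\big)
\]
has the zeros $(-2,0),(-1,0),(1,0),(2,0)$, with signs $+,-,-,+$. Let $S^+$ be the upper semicircle from the first to the third, and $S^-$ the one from the second to the fourth. Let $N^\pm\subset(-3,3)^2$ be their open $\delta$-neighborhoods. Take $\delta$ so small that the $\delta$-discs about the ends of $S^\pm$ miss $N^\mp$, and every path in $N^+$ between the ends of $S^+$ meets every path in $N^-$ between the ends of $S^-$.

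Take $\epsilon\in(0,\delta/4)$ with $\|\phi\|_\infty>2\epsilon$ on $[-3,3]^2$ outside the $\delta/2$-discs about the zeros. Choose a polynomial $\kappa(u,s)$ with the following properties on $[-3,3]^2\times[-1,1]$. It is positive, and it exceeds $\|\phi(u)\|_\infty$ on $S^\pm\times\{\pm1/2\}$. It is less than $\epsilon$ unless, for one of the two signs, $\pm s>1/4$ and $u$ is within $\delta/2$ of $S^\pm$. For $x_1=(u,s)$ and $x_2=w$, impose
\[
\begin{array}{ll}
\mbox{player 1:}&\|u-w\|_\infty\le\epsilon,\quad\|u\|_\infty\le3,\quad|s|\le1;\\
\mbox{player 2:}&\|w-u-\phi(u)\|_\infty\le\kappa(u,s).
\end{array}
\]
On $X$, the point $u$ is within $\delta/2$ of $S^+\cup S^-$, so Slater's condition holds. The responses $(u,s)=(w,0)$ and $w=u+\phi(u)$ are strictly feasible near the projections of $X$, so they agree there with a profile. Its zeros correspond to those of $\phi$, with the same signs up to a common factor. The two ends of $S^\pm$ lie in one chamber, since they are joined through $S^\pm\times\{\pm1/2\}$ with $w=u$. By Lemma~\ref{lm:index}, all degrees are zero.

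Nevertheless, the constraints are universal. First let the objectives be strongly convex, with continuous best responses $(u(w),s(w))$ and $r_2(u,s)$. Put $\Psi(w)=w-r_2(u(w),s(w))$ on $[-3,3]^2$. Let $O^\pm$ be the union of $\{w\in N^\pm:\pm s(w)>0\}$ and the open $\delta$-discs about the ends of $S^\pm$. These two open sets are disjoint. So in one of them the two ends lie in different components, and some component contains exactly one zero of $\phi$. Outside $O^+\cup O^-$ we have $\|\Psi(w)+\phi(u(w))\|_\infty<2\epsilon$, while $\|\phi\|_\infty>2\epsilon$ on the segment from $w$ to $u(w)$. Hence $\Psi$ and $-\phi$ have the same degree $\pm1$ on that component, and a GNE exists. For convex objectives, add $\eta\|x_i\|^2$ and let $\eta\to0$ in the KKT conditions.
\end{example}

\section{Conclusion and Discussions}\label{sc:con}

We have determined which regular quasi-linear constraints guarantee a GNE for all convex objectives, when $n-n_i\ge3$ for all $i$. The guarantee always comes from one sealed chamber of nonzero degree. For generic constraints, this degree can be read from the pLME branches of a single game with linear objectives.

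The criterion also has a meaning for computation. The equations \eqref{eq:path} define the central path that underlies interior point methods for GNEPs, such as \cite{DFKS}. Under our hypotheses, whenever the constraints alone guarantee a GNE, these equations are solvable for every $\mu>0$.

Several questions remain. Our construction gives no bound on the degrees of the polynomials $\tau_i$. When $n-n_i\le2$ for some $i$, Example~\ref{ex:dim} shows that there are further obstructions, and we do not classify them. Finally, Theorem~\ref{tm:undec} uses ten shared equalities. It would be interesting to know how many shared constraints can be active at locked points before universality becomes undecidable.

\end{document}
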